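# Doubly Logarithmic Replication Removes the Rank from the Asymptotic Communication Cost of Parallel MTTKRP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballard, Knight and Rouse showed that the matricized-tensor times Khatri-Rao product (MTTKRP) of small rank $R$, for an $N$-way tensor with $I$ entries on $P$ processors, needs $\Omega(R(I/P)^{1/N})$ words of communication if products are evaluated atomically. In their model, $\gamma$ copies of the tensor save only a factor $O(\gamma^{1-1/N})$. We show that without atomicity the saving can be doubly exponential in $\gamma$, until the factor $R$ is gone. Fix $N$, let $P$ be sufficiently large in terms of $R$, and let the tensor be cubical with side at least $P^2$. Then an exact algorithm that starts from $O(\log\log R)$ plain copies of the tensor communicates $O((I/P)^{1/N})$ words per processor. For evenly distributed factor matrices, this cost is optimal up to a constant among polynomial algorithms with a fixed communication pattern, whatever the number of copies. The threshold on $P$ is enormous, but a polynomial saving survives when $P$ is polynomial in $R$. In exact real arithmetic, $2N-1$ copies suffice for arbitrarily accurate approximations.

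## I. Introduction

Algorithms for the CP decomposition apply MTTKRP many times to one tensor, with changing factor matrices. When the rank is small, the tensor is far too large to move. The standard parallel algorithm therefore leaves it in place and communicates $\Theta(R(I/P)^{1/N})$ words of factor data per processor. Ballard, Knight and Rouse [1] proved this optimal among atomic algorithms, which evaluate each product in the definition of MTTKRP as it stands.

Their theorem lets each processor start with $\gamma I/P$ tensor entries, so it also limits the value of replication. The possible saving is $O(\gamma^{1-1/N})$. For matrices, this is the square-root law familiar from 2.5D multiplication.

We show that this law is very far from the truth once cancellation is allowed. Our algorithms start from unmodified tensor entries, as in [1], and never communicate the tensor. They send linear combinations of factor entries, arranged so that the unwanted terms in the resulting products can be cancelled by very few other holders of each tensor entry.

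For fixed $N$, cubical tensors of side at least $P^2$, and evenly distributed factor matrices, we

- construct exact algorithms that use $O(\log\log R)$ copies and, for $P$ sufficiently large in terms of $R$, handle $R$ columns for nearly the standard cost of one (Sections V and VI);
- show that this cost is optimal up to a constant among polynomial algorithms with a fixed communication pattern (Section IV);
- reduce the number of copies to $2N-1$ when arbitrarily accurate approximation in exact real arithmetic is acceptable (Sections V and VI).

We do not count the one-time cost of placing the copies, and we do not prove that $\log\log R$ copies are necessary. The results concern asymptotic limits and are not proposed for practical use.

## II. Preliminaries

### A. MTTKRP

Let $N\ge2$ and $R\ge4$. The tensor $\mathcal X$ has $N$ modes of length $J$, and $I=J^N$. Given an output mode $n$ and $J\times R$ matrices $A^{(k)}$ for $k\ne n$, MTTKRP computes
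$$B^{(n)}(i_n,r)=\sum_{(i_k)_{k\ne n}}\mathcal X(\mathbf i)\prod_{k\ne n}A^{(k)}(i_k,r).$$
If $A^{(n)}$ is a matrix of indeterminates, then $B^{(n)}(i_n,r)$ is the coefficient of $A^{(n)}(i_n,r)$ in
$$\sum_{\mathbf i}\mathcal X(\mathbf i)\sum_{r\in[R]}\prod_{k\in[N]}A^{(k)}(i_k,r).\tag{1}$$
Implied constants depend only on $N$ and on tolerances $\eta,\delta,\beta\in(0,1)$.

### B. Computation Model

There are $P$ processors that exchange real words point to point. The cost $W$ is the largest number of sends plus receives at any processor. Arithmetic and latency are not counted. The input and output factor matrices are distributed evenly by rows. An algorithm *uses $\gamma$ copies* if each tensor entry starts on at most $\gamma$ processors, and no other information about $\mathcal X$ is stored initially.

An algorithm is *polynomial* if its communication pattern is independent of the data, and each word that a processor sends or outputs is a polynomial in the words it owns or has already received.

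### C. Schemes

Our algorithms come from polynomial identities of the following kind.

**Definition 2.1.** Fix a shape $\mathbf a=(a_1,\dots,a_N)$ and variables $y_k(j,r)$ for $j\in[a_k]$ and $r\in[R]$. For each position $\mathbf j\in[a_1]\times\dots\times[a_N]$, put
$$\kappa(\mathbf j)=\sum_{r\in[R]}\prod_{k\in[N]}y_k(j_k,r).$$
A *cell* $c$ consists of a set $\Gamma_c$ of positions and, for each mode $k$, a list of $w_{c,k}\ge1$ linear forms $\ell_{c,k,\alpha}$ in the variables $y_k$. A *scheme* is a finite family of cells with scalars $\lambda$ such that, for every $\mathbf j$,
$$\kappa(\mathbf j)=\sum_{c:\,\mathbf j\in\Gamma_c}\ \sum_{\alpha_1,\dots,\alpha_N}\lambda(c,\mathbf j,\boldsymbol\alpha)\prod_k\ell_{c,k,\alpha_k}.\tag{2}$$
Its *replication* is the largest number of cells containing one position. Its *volume* is
$$V=\frac{\sum_c v_c}{a_1\cdots a_N},\qquad v_c=\prod_k w_{c,k}.$$
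Its *size* $\sigma$ is the largest of $R$, the $a_k$, the $w_{c,k}$ and the number of cells.

A scheme of replication $\gamma$ will give an algorithm with $\gamma$ copies and cost about $2N(VI/P)^{1/N}$. The stationary algorithm of [1] corresponds to one position and one cell, with $V=R^N$. Every scheme has $V\ge1$, because the polynomials $\kappa(\mathbf j)$ are linearly independent.

## III. Related Work

### A. Communication Lower Bounds

For atomic algorithms with at most $\gamma I/P$ tensor entries per processor, the proof of [1, Theorem 4.3] gives
$$W\ge\min\left\{\Big(\frac{2}{3\gamma}\Big)^{1-1/N}NR\Big(\frac IP\Big)^{1/N}-O\Big(\frac{JR}{P}\Big),\ \frac{\gamma I}{2P}\right\}.\tag{3}$$
(The statement there displays the exponent $1/2$; we use the exponent obtained in its proof.) Ballard and Rouse [2] treated general tensor shapes, and Ziogas *et al.* [3] improved the sequential constant. For classical matrix multiplication, see Irony *et al.* [4] and Al Daas *et al.* [5].

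Gupta, Suomela and Vahidi [6] proved an unconditional $\Omega(d\sqrt m)$ bound for multiplying $m\times d$ and $d\times m$ matrices on $m$ machines, when $d\le\sqrt m$. This is a transpose of our problem for $N=2$, with each entry of the large matrix assigned to one machine. Our Theorem 4.1 uses the parameter-counting method of Motzkin and Belaga [7, Chapter 5].

### B. Algorithms

Replication gives polynomial savings in the 2.5D algorithms of Solomonik and Demmel [8] and in the general algorithm of [1]. Parallel Strassen algorithms [9] save more, but they communicate combinations of both operands.

Brockett and Dobkin [10] showed that a sufficiently thin product with $m^2$ outputs needs only $m^2+o(m^2)$ multiplications. Coppersmith [11] reached polynomial inner dimension with a polylogarithmic loss. Lemma 5.2 is an $N$-way statement of this kind, which we prove for completeness. Such identities alone do not give small replication: $\kappa(\mathbf j)$ has tensor rank $R$, so a scheme whose cells are single products has replication at least $R$. Alman and Vassilevska Williams [12] exploit a related locality, counted in operations, to compute selected entries of thin products.

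We borrow four ideas.

- Lemma 5.1 is a form of Pan's aggregation [13], close to the complementary-subset construction of Cohn *et al.* [14]. See also the recent aggregation work of Solomonik and Bläser [15].
- Lemma 5.2 uses a code with many disjoint recovery sets, as studied by Fazeli *et al.* [16].
- For $N=2$, the matchings in Lemma 5.3 are a case of the coordinate-flip construction of Alon, Moitra and Sudakov [17].
- Approximation is in the sense of Bini *et al.* [18].

The new step is to aggregate along such matchings with a separate short list of tests for each matching. To our knowledge, no saving superpolynomial in the number of plain copies was known, even for $N=2$.

## IV. Lower Bounds

### A. Any Number of Copies

**Theorem 4.1.** *Suppose each processor owns at most $\mu$ input and output factor entries. Every polynomial MTTKRP algorithm has*
$$W\ge\frac N3\Big(\frac IP\Big)^{1/N}-\mu-N,$$
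*even if every processor knows all of $\mathcal X$.*

*Proof.* Fix $\mathcal X$. Call the value of a word when all factor entries vanish its base value. Expand each local polynomial in the deviations of its arguments from their base values, and record the coefficients of degrees $1,\dots,N-1$.

The deviation of each word is a polynomial in the factor entries without constant term. By induction along the communication pattern, its coefficients of degree at most $N-1$ are polynomials in the recorded numbers. These polynomials depend only on the pattern.

The entry $\mathcal X(\mathbf i)$ is the coefficient of $\prod_{k\ne n}A^{(k)}(i_k,1)$ in $B^{(n)}(i_n,1)$. Hence one fixed polynomial map takes the recorded numbers to $\mathcal X$. This map is onto $\mathbb R^I$, so at least $I$ numbers are recorded, and at least $I/P$ belong to one processor.

Let that processor own or receive $x$ arguments and send or output $y$ results, so that $x+y\le W+\mu$. The arithmetic-geometric mean inequality gives
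$$\frac IP\le y\binom{x+N-1}{N-1}\le y\Big(\frac{3(x+N)}{N-1}\Big)^{N-1}\le3^{N}\Big(\frac{x+y+N}{N}\Big)^N.\qquad\blacksquare$$

### B. Two Copies

Within the class of schemes, two copies cannot remove the factor $R$.

**Theorem 4.2.** *A scheme of replication at most two has $V\ge(R/(N+2))^N$.*

*Proof.* Fix a position $\mathbf j$. Write $y_{k,r}=y_k(j_k,r)$, and let $Y_k$ be the span of these $R$ variables. Let $U_k,U'_k$ be the spans of the mode-$k$ forms in the two cells containing $\mathbf j$, which may coincide. Put $\Pi=\bigotimes_kU_k+\bigotimes_kU'_k$, so that $\kappa(\mathbf j)\in\Pi$.

The spaces $\bigotimes_kY_k$ of different positions are independent, and the products of all cells span a space of dimension at most $\sum_cv_c$. It therefore suffices to prove
$$\dim\Big(\Pi\cap\bigotimes_kY_k\Big)\ge\Big(\frac R{N+2}\Big)^N.$$
Reducing mode $k$ modulo $U_k+U'_k$ shows that $Y_k\subseteq U_k+U'_k$. Moreover, for $k\ne l$, the tensor $\kappa(\mathbf j)$ vanishes when mode $k$ is reduced modulo $U_k$ and mode $l$ modulo $U'_l$.

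Suppose $N\ge3$. The variables of a third mode are independent, so for each $r$ either $y_{k,r}\in U_k$ or $y_{l,r}\in U'_l$. Each column $r$ therefore lies in one of $N+2$ classes:

- $y_{k,r}\in U_k$ for all $k$;
- $y_{k,r}\in U'_k$ for all $k$;
- for a specified $k$, $y_{l,r}\in U_l\cap U'_l$ for all $l\ne k$.

Some class has at least $R/(N+2)$ columns. Every monomial $\prod_ky_{k,r_k}$ with all $r_k$ in that class lies in $\Pi$.

Suppose $N=2$, and put $u_k=\dim(Y_k\cap U_k)$ and $u'_k=\dim(Y_k\cap U'_k)$. Sylvester's rank inequality gives $u_1+u'_2\ge R$ and $u'_1+u_2\ge R$. We are done if $u_1,u_2\ge R/4$ or if $u'_1,u'_2\ge R/4$. Otherwise assume, by symmetry, that $u_1<R/4$. Then in turn $u'_2>3R/4$, $u'_1<R/4$ and $u_2>3R/4$. So $\Pi$ contains $Y_1\otimes(Y_2\cap U_2\cap U'_2)$, whose dimension exceeds $R^2/2$. $\blacksquare$

## V. Algorithms

### A. Preliminary Lemmas

Lemma 5.1 indexes several subproblems, called types, by one parameter $t$. It does so in such a way that every product mixing different types ignores a coordinate of $t$. Lemma 5.2 reduces the number of products to about one per position. Lemma 5.3 packs these products into cells.

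**Lemma 5.1.** *Let $E$ be a finite set of types, let $\chi_1,\dots,\chi_d:E\to\{0,1\}$ be functions called tests, and let $L$ be a positive integer. Let $\Omega$ be the set of arrays $t=(t_{b,l})$ with entries in $[L]$, where $b\in[d]$ and $l\in\mathbb Z/N$. Define*
$$\varphi_k(e,t)=(t_{b,\,k+\chi_b(e)})_{b\in[d]},$$
*and append $e$ to $\varphi_1(e,t)$.*

1. *The map $(e,t)\mapsto(\varphi_1,\dots,\varphi_N)$ is a bijection from $E\times\Omega$ onto a grid of shape $(|E|L^d,L^d,\dots,L^d)$.*
2. *If $\chi_b$ is not constant on $e_1,\dots,e_N$, then some $l$ differs from every $k+\chi_b(e_k)$. Thus no $\varphi_k(e_k,t)$ depends on $t_{b,l}$.*

*Proof.* For fixed $e$, each coordinate of $t$ occurs in exactly one $\varphi_k$. This proves the first claim. For the second, there is a $k$, taken cyclically, with $\chi_b(e_k)=1$ and $\chi_b(e_{k+1})=0$. So the map $k\mapsto k+\chi_b(e_k)$ on $\mathbb Z/N$ is not injective, and hence not surjective. $\blacksquare$

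**Lemma 5.2.** *For every $R$ and $\delta$ there are a shape $\mathbf a$, an integer $h=O(\log^2R)$ and linear forms $\ell_{k,f}$ in the variables $y_k$, for $f\in\{0,1\}^h$, with the following properties. Every $\kappa(\mathbf j)$ is a linear combination of the products $\prod_k\ell_{k,f}$, and*
$$a_1\cdots a_N\le2^h\le(1+\delta)^3a_1\cdots a_N.$$

*Proof.* Choose a prime $p\ge R/\delta$ with $p=O(R)$. Let $E=\mathbb F_p^2$, fix $R$ distinct directions, and let $\Lambda_r(e)$ be the line through $e$ in direction $r$.

Apply Lemma 5.1 with $L=(p^2R)^N$. As tests, use the $d=O(\log R)$ binary digits of a numbering of $E$. Identify positions with pairs $(e,t)$, and put $z_k(e,r,t)=y_k(\varphi_k(e,t),r)$.

For a set $S\subseteq E\times[R]$ in which no point of $E$ occurs twice, define
$$G(S,t)=\prod_k\sum_{(e,r)\in S}z_k(e,r,t).$$
Call a term of the expansion *mixed* if its $N$ points are not all equal. The other terms sum to $\sum_{(e,r)\in S}\prod_kz_k(e,r,t)$.

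Let $S_e=\bigcup_r(\Lambda_r(e)\setminus\{e\})\times\{r\}$. No point occurs twice in $S_e$, because these lines meet only at $e$. Then
$$\sum_rG(\Lambda_r(e)\times\{r\},t)-G(S_e,t)=\kappa(e,t)+\text{a combination of mixed terms}.$$
The left sides use $(Rp+p^2)|\Omega|$ products in total. By Lemma 5.1, a mixed term with given points and columns takes at most $|\Omega|/L$ values as $t$ varies. So there are at most $(p^2R)^N|\Omega|/L=|\Omega|$ distinct mixed terms, each of which is itself a product of forms. Altogether
$$Q=(p^2+Rp+1)|\Omega|\le(1+\delta)^2p^2|\Omega|$$
products suffice for the $p^2|\Omega|$ positions, and $\log Q=O(\log^2R)$.

Let $h$ be least with $2^h\ge(1+1/\delta)Q$, and stack $g=\lfloor2^h/Q\rfloor\ge1/\delta$ copies of this construction along mode 1. Then $gQ\le2^h\le(1+\delta)gQ$. Fill the list of products with zeros. $\blacksquare$

**Lemma 5.3.** *For every $h\ge2$ and $\delta$ there are sets $E$ and $K$ of size $2^{O(h\log h)}$ and maps $\alpha_k:E\times\{0,1\}^h\to K$, for $k\in[N]$, with the following properties.*

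1. $|K|^N\le(1+\delta)2^h|E|$.
2. *For each $e\in E$ there is a coloring $\pi_e$ of $E$ with $h^{O(1)}$ colors such that, if*
$$\alpha_k(e_k,f_k)=\alpha_k(e,f)\ \text{ for all }k\qquad\text{and}\qquad\pi_e(e_1)=\dots=\pi_e(e_N),$$
*then $(e_k,f_k)=(e,f)$ for all $k$.*

*Proof.* Put $m=\lceil hN^4/\delta\rceil$. Consider the $N\times N$ arrays with empty diagonal and pairwise distinct entries from $[m]$. Transposition divides them into pairs. Let $E_0$ be the set of pairs, and write $x(e,0)$ and $x(e,1)$ for the two arrays in $e\in E_0$. We first show:

$(*)$ *If, for every $k$, row $k$ of $x(e',f_k)$ equals row $k$ of $x(e,f)$, then $e'=e$ and every $f_k=f$.*

Suppose $f_k\ne f_l$. Row $k$ of an array and row $l$ of its transpose have an entry in common, whereas distinct rows of $x(e,f)$ do not. So all the $f_k$ are equal. Then $x(e',f_1)=x(e,f)$, which proves $(*)$.

Now take $E=E_0^h$ and $K=([m]^{N-1})^h$. Let the $i$th coordinate of $\alpha_k(e,f)$ be row $k$ of $x(e(i),f(i))$. A random array has a repeated entry with probability at most $N^4/(2m)$. Hence
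$$\frac{2^h|E|}{|K|^N}\ge\Big(1-\frac{N^4}{2m}\Big)^h\ge1-\frac\delta2\ge\frac1{1+\delta}.$$

Let $\pi_e$ give $e$ a color of its own. Give each $e'\ne e$ the color $(i,e'(i))$, where $i$ is the first coordinate in which $e'$ and $e$ differ. This uses at most $1+hm^{N^2}$ colors.

Suppose the $(e_k,f_k)$ satisfy the hypotheses of part 2. If their common color were $(i,e')$, then $(*)$ in coordinate $i$ would give $e'=e(i)$, contrary to the definition of the color. So every $e_k=e$, and $(*)$ in each coordinate gives $f_k=f$. $\blacksquare$

For $N=2$ and $h=1$, a type is an unordered pair $\{x,x'\}\subseteq[m]$. Its two products occupy the places $(x,x')$ and $(x',x)$ of an $m\times m$ table, and almost every place is used. The lemma keeps this density with $2^h$ products per type, while a color needs only $O(\log h)$ bits. This is the source of the double logarithm.

### B. Exact Schemes

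**Theorem 5.1.** *For every $R$, $\eta$ and $\beta$ there are schemes with the following bounds.*

| | Replication | Volume | Size |
|---|---|---|---|
| (a) | $O(\log\log R)$ | $1+\eta$ | $\exp\exp O(\log^3R)$ |
| (b) | $O(\log^3R)$ | $1+\eta$ | $\exp O(\log^5R)$ |
| (c) | $O(R^\beta)$ | $O(R^\beta)$ | $R^{O(1)}$ |

*Proof.* Take $\mathbf a,h,\ell_{k,f}$ from Lemma 5.2, and $E,K,\alpha_k,\pi_e$ from Lemma 5.3.

*Tests.* For (a), write the colors of each $\pi_e$ in binary and make each digit a test. Let $D_e$ index the tests that come from $\pi_e$, so $|D_e|=O(\log h)$. For (b), use the binary digits of one numbering of $E$, and let every $D_e$ index all of them, so $|D_e|=O(h\log h)$. In both cases, types that agree on the tests in $D_e$ have the same color under $\pi_e$.

*Blocks.* Let $d$ be the total number of tests. Apply Lemma 5.1 with
$$L=\lceil Nd(2^h|E|)^N/\delta\rceil,$$
and replace each grid point $(e,t)$ by a block of shape $\mathbf a$. Let $z_k(e,f,t)$ be the form $\ell_{k,f}$ applied to the $a_k$ rows of variables at location $\varphi_k(e,t)$. By Lemma 5.2, it suffices to express each product $\prod_kz_k(e,f,t)$ using cells that contain the block $(e,t)$.

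*Cells.* There are two kinds.

- For each $t\in\Omega$, a *main cell* contains the blocks $(e,t)$ for all $e$. Its mode-$k$ forms are
$$s_{k,\alpha}(t)=\sum_{(e,f):\ \alpha_k(e,f)=\alpha}z_k(e,f,t),\qquad\alpha\in K.$$
- For each $(b,l)$ and each line $\Lambda\subseteq\Omega$ on which only $t_{b,l}$ varies, a *correction cell* contains the blocks $(e,t)$ with $t\in\Lambda$ and $b\in D_e$. Its mode-$k$ forms are all the $z_k(e',f,t)$ with $k+\chi_b(e')\ne l$. These forms are the same for every $t\in\Lambda$, so there are at most $2^h|E|$ of them. An empty list is replaced by the zero form.

The block $(e,t)$ lies in $1+N|D_e|$ cells, which gives the stated replication.

*The identity.* Fix $(e,f,t)$ and expand the main-cell product
$$\prod_ks_{k,\alpha_k(e,f)}(t).$$
Its terms are the products $\prod_kz_k(e_k,f_k,t)$ with $\alpha_k(e_k,f_k)=\alpha_k(e,f)$ for all $k$. The term with every $(e_k,f_k)=(e,f)$ is the one we want.

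Consider any other term. By Lemma 5.3, $\pi_e$ is not constant on $e_1,\dots,e_N$. So some test $b\in D_e$ is not constant on them. Lemma 5.1 gives an $l$ with $k+\chi_b(e_k)\ne l$ for every $k$. The term is therefore a product of forms of the correction cell on the $(b,l)$-line through $t$. That cell contains the block $(e,t)$, because $b\in D_e$. Subtracting all these terms gives the required expression.

*Volume and size.* There are $|\Omega|$ main cells and $Nd|\Omega|/L$ correction cells. Hence
$$V\le\frac{|K|^N+Nd(2^h|E|)^N/L}{|E|\,a_1\cdots a_N}\le(1+\delta)^4+\delta,$$
which is at most $1+\eta$ for small $\delta$. Also $\log L=O(h\log h)$ and $\log\sigma=O(dh\log h)$. In (a) we have $d=2^{O(h\log h)}$, and in (b) we have $d=O(h\log h)$. The size bounds follow from $h=O(\log^2R)$.

*Part (c).* Two schemes have a tensor product. Its row indices, column indices and cells are pairs, its position sets are $\Gamma_c\times\Gamma_{c'}$, and its forms are the $\ell\otimes\ell'$. Since $\kappa(\mathbf j,\mathbf j')=\kappa(\mathbf j)\otimes\kappa(\mathbf j')$, the tensor product of the two identities (2) is again of the form (2). Rank, replication and volume multiply, and size at most multiplies.

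By (a), some constant rank $R_0$ has a scheme whose replication and volume are both at most $R_0^\beta$. Take its $\lceil\log R/\log R_0\rceil$-th power and set the surplus columns to zero. $\blacksquare$

### C. Approximate Schemes

In an *approximate scheme*, the coefficients are Laurent polynomials in a parameter $\varepsilon$. The two sides of (2) may differ by $\varepsilon$ times a polynomial in $\varepsilon$ and the variables.

**Theorem 5.2.** *For every $R$ there is an approximate scheme of replication at most $2N-1$ and volume $O(1)$.*

*Proof.* Apply Lemma 5.2 with $\delta=1/2$, and number its $T=2^h$ products by $f\in[T]$. The types are the tuples $e=(e_2,\dots,e_N)\in[T]^{N-1}$. A parameter $t\in\Omega$ now has coordinates $t_{k,b},t'_{k,b}\in[L]$, for $2\le k\le N$ and $b\in[T-1]$.

For $k\ge2$, the mode-$k$ location of $(e,t)$ consists of $e_k$, the $t'_{k,b}$ with $b<e_k$, and the $t_{k,b}$ with $b\ge e_k$. The mode-1 location lists, for each $(k,b)$, the unused one of $t_{k,b}$ and $t'_{k,b}$. This identifies the pairs $(e,t)$ with the points of a grid. As before, replace points by blocks of shape $\mathbf a$. This gives forms $z_1(e,f,t)$ and, for $k\ge2$, forms $z_k(e_k,f,t)$.

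The main cell at $t$ contains all blocks $(e,t)$. Its forms are
$$s_{1,\alpha}=\sum_e\varepsilon^{\sum_{k\ge2}2^{e_k+2\alpha}}z_1(e,\alpha,t)\qquad(\alpha\in[T]),$$
$$s_{k,\alpha}=\sum_{x,f\in[T]:\ x+f=\alpha}\varepsilon^{2^{2\alpha-x}}z_k(x,f,t)\qquad(k\ge2,\ \alpha\in[2T]).$$
Each line on which only $t_{k,b}$ varies has a correction cell. It contains the blocks $(e,t)$ on that line with $e_k\in\{b,b+1\}$, and its forms are the $z$'s that are constant on the line. Every block lies in at most $1+2(N-1)$ cells.

Fix $(e,f,t)$ and expand $s_{1,f}\prod_{k\ge2}s_{k,e_k+f}$. A term is specified by a type $e'$ in mode 1 and values $x_2,\dots,x_N$ in the other modes. Its exponent of $\varepsilon$ is
$$\sum_{k\ge2}2^{e_k+2f}\big(2^{e'_k-e_k}+2^{e_k-x_k}\big).$$
The wanted term has $e'_k=x_k=e_k$ for all $k$, so each bracket equals 2.

Suppose that for some $k$ we have $e'_k\le e_k\le x_k$ and $e'_k<x_k$. Choose $b\in\{e_k-1,e_k\}$ with $e'_k\le b<x_k$. No factor of the term depends on $t_{k,b}$, so a correction cell containing $(e,t)$ cancels it.

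For any remaining unwanted term and any $k$, either $e'_k=x_k=e_k$ or one summand in the bracket is at least 2. So every bracket is at least 2, and some bracket exceeds 2. These terms have higher order in $\varepsilon$ than the wanted term. Dividing by the wanted term's power of $\varepsilon$ gives the identity.

The main cells contribute volume $2^{N-1}T/(a_1\cdots a_N)=O(1)$. There are at most $NT|\Omega|/L$ correction cells, each with at most $T^N$ forms per mode. Their contribution is at most 1 for large $L$. $\blacksquare$

### D. Parallel Replicated Stationary Algorithm

We now turn a scheme into an algorithm. Each cell runs the stationary algorithm of [1] on a processor grid of its own.

#### 1) Data Distribution

Divide mode $k$ into $J_k=\lceil J/a_k\rceil$ *bands* of $a_k$ rows, padding with zeros. Write its indices as $(u_k,j_k)\in[J_k]\times[a_k]$, and assign the bands evenly to *owners*. For each cell, put
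$$\theta_c=(1-\delta)\frac{v_c}{\sum_{c'}v_{c'}}+\delta\frac{|\Gamma_c|}{\sum_{c'}|\Gamma_{c'}|},\qquad x_c=\Big(\frac{v_cJ_1\cdots J_N}{\theta_cP}\Big)^{1/N},\qquad g_{c,k}=\Big\lfloor\frac{w_{c,k}J_k}{x_c}\Big\rfloor.$$
Give cell $c$ a $g_{c,1}\times\dots\times g_{c,N}$ grid of processors. It has at most $\theta_cP$ processors, and $\sum_c\theta_c=1$, so the grids can be disjoint.

Split each $[J_k]$ evenly into $g_{c,k}$ ranges. A processor of grid $c$ stores the entries $\mathcal X(\mathbf u,\mathbf j)$ with $\mathbf u$ in its box of ranges and $\mathbf j\in\Gamma_c$. This layout does not depend on the output mode.

#### 2) Algorithm

1. For each $k\ne n$, the owner of band $u$ collects that band of $A^{(k)}$. It evaluates every form $\ell_{c,k,\alpha}$ on it, obtaining values $\hat A_{c,k}(u,\alpha)$.
2. These values are spread evenly over the mode-$k$ hyperslice of grid $c$ whose range contains $u$. Each hyperslice performs an All-Gather.
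3. Each processor of grid $c$ computes the contribution of its tensor entries to
$$\hat B_c(u_n,\alpha_n)=\sum_{\mathbf j\in\Gamma_c}\ \sum_{(u_k,\alpha_k)_{k\ne n}}\mathcal X(\mathbf u,\mathbf j)\,\lambda(c,\mathbf j,\boldsymbol\alpha)\prod_{k\ne n}\hat A_{c,k}(u_k,\alpha_k).$$
4. Each mode-$n$ hyperslice performs a Reduce-Scatter and sends the sums to the band owners.
5. The owner of band $u$ sets $B^{(n)}((u,j),r)$ to the coefficient of $y_n(j,r)$ in $\sum_{c,\alpha}\hat B_c(u,\alpha)\ell_{c,n,\alpha}$. It sends the rows to their final locations.

#### 3) Analysis

**Lemma 5.4.** *For every $\eta$ there are $\delta$ and $C$, depending only on $N$ and $\eta$, with the following property. Suppose a scheme has replication $\gamma$, volume $V$ and size $\sigma$, and that $P\ge\sigma^C$ and $J\ge P^2$. Then the algorithm computes MTTKRP using $\gamma$ copies, with $O(\gamma I/P)$ tensor entries per processor and*
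$$W\le(2+\eta)N(VI/P)^{1/N}.$$
*For an approximate scheme the same bounds hold, and the output tends to $B^{(n)}$ as $\varepsilon\to0$.*

*Proof.* Substitute (2) into (1), once for each tuple of bands $\mathbf u$, and extract the coefficients of $A^{(n)}$. The result is the output of step 5. For an approximate scheme, the error is $\varepsilon$ times a polynomial in $\varepsilon$ and the inputs.

Take $\delta\le1/2$. We have $\sigma^{-N-1}/2\le\theta_c\le1$ and $J/\sigma\le J_k\le J$. So each $w_{c,k}J_k/x_c$ is within a factor $\sigma^{O(1)}$ of $P^{1/N}$. As $C\to\infty$, both $g_{c,k}$ and $J_k/g_{c,k}$ tend to infinity, uniformly over schemes. Each rounding in the layout therefore costs a factor $1+o(1)$.

A processor of grid $c$ stores at most
$$(1+o(1))\frac{|\Gamma_c|J_1\cdots J_N}{\theta_cP}\le(1+o(1))\frac{\gamma I}{\delta P}$$
tensor entries, because $\sum_{c'}|\Gamma_{c'}|\le\gamma a_1\cdots a_N$.

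That processor takes part in $N$ collectives. Each involves an array of length at most
$$w_{c,k}\lceil J_k/g_{c,k}\rceil=(1+o(1))x_c\le(1+o(1))\Big(\frac{VI}{(1-\delta)P}\Big)^{1/N}.$$
A bucket collective on $q$ processors and $x$ words makes at most $(q-1)\lceil x/q\rceil\le x+P$ sends per processor, and as many receives [19]. Note that $P\le J/P$.

All other transfers involve at most $\sigma^{O(1)}J/P$ words per processor. Indeed, an owner has $O(J/P)$ bands, and a processor's share of a hyperslice array is $O(w_{c,k}J_k/(\theta_cP))$. Since $N\ge2$ and $V\ge1$, these terms are $o((VI/P)^{1/N})$. Choose $\delta$ small and then $C$ large. $\blacksquare$

The grids work simultaneously, and the transfers outside the collectives can be scheduled by edge coloring. So the number of words along the critical path is also $O((VI/P)^{1/N})$.

## VI. Discussion

### A. Exact Case

**Theorem 6.1.** *Fix $N$, $\eta$ and $\beta$. In each row of the table, if $P\ge P_0$ and $J\ge P^2$, there is an exact polynomial MTTKRP algorithm that uses $\gamma$ copies, stores $O(\gamma I/P)$ tensor entries per processor, and has at most the stated cost.*

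| | $\gamma$ | $W$ | $P_0$ |
|---|---|---|---|
| (a) | $O(\log\log R)$ | $(2+\eta)N(I/P)^{1/N}$ | $\exp\exp O(\log^3R)$ |
| (b) | $O(\log^3R)$ | $(2+\eta)N(I/P)^{1/N}$ | $\exp O(\log^5R)$ |
| (c) | $O(R^\beta)$ | $O(R^\beta(I/P)^{1/N})$ | $R^{O(1)}$ |

*For $\eta\le1/10$, the costs in (a) and (b) are within a factor 7 of the best possible for polynomial algorithms with any number of copies.*

*Proof.* Combine Theorem 5.1 and Lemma 5.4, using smaller tolerances in each. For optimality, apply Theorem 4.1 with $\mu=NR\lceil J/P\rceil$. Since $P\ge R^C$, the term $\mu+N$ is an arbitrarily small fraction of $(I/P)^{1/N}$ when $C$ is large. $\blacksquare$

Counting both sends and receives, the stationary algorithm of [1] costs about $2NR(I/P)^{1/N}$. Rows (a) and (b) match its cost for a single column, with nearly the same leading constant.

By (3), an atomic algorithm with the storage of row (a) communicates more by a factor $\Omega(R/(\log\log R)^{1-1/N})$. To match row (a), it would need $\Omega(R^{N/(N-1)}I/P)$ tensor entries per processor. In row (c), the gap to atomic algorithms is $\Omega(R^{1-2\beta})$. For $\beta<1/2$, this is at least a fixed power of $P$ when $P$ is a sufficiently large fixed power of $R$.

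We can also fix the number of copies in advance.

**Corollary 6.1.** *Fix $N$ and $\eta$. For every sufficiently large $\gamma$ there is an integer $G=2^{2^{\Omega(\gamma)}}$ with the following property. For all $R$, all $P\ge P_0(\gamma)$ and all $J\ge P^2$, MTTKRP can be computed exactly using $\gamma$ copies, with $O(\gamma I/P)$ tensor entries per processor and*
$$W\le(2+\eta)N\lceil R/G\rceil(I/P)^{1/N}.$$

*Proof.* Choose $G$ so that Theorem 6.1(a) at rank $G$ uses at most $\gamma$ copies. Process the columns in batches of $G$, with the same tensor layout. $\blacksquare$

### B. Approximate Case

**Theorem 6.2.** *Fix $N$. For every $R$, all $P\ge P_0(R)$ and all $J\ge P^2$, there is a family of polynomial algorithms, indexed by $\varepsilon\ne0$, whose outputs tend to $B^{(n)}$ as $\varepsilon\to0$. They share one data distribution and one communication pattern. They use $2N-1$ copies, store $O(I/P)$ tensor entries per processor, and have $W=O((I/P)^{1/N})$.*

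*Proof.* Combine Theorem 5.2 and Lemma 5.4. $\blacksquare$

For $N=2$, three copies of a matrix thus suffice to multiply it by $R$ vectors, to any accuracy, for a constant times the cost of one vector. The construction relies on exact real arithmetic, and we claim no saving in bits. It does constrain lower-bound proofs. An argument that remains valid under such limits cannot establish any growth in $R$ in this regime, once $2N-1$ copies are allowed.

## VII. Conclusion

The dependence on replication in the bound of [1] is a consequence of atomicity. For large enough machines and tensors, $O(\log\log R)$ plain copies remove the entire factor $R$ without moving or preprocessing the tensor. Further copies improve polynomial algorithms by at most a constant.

The least number of copies for exact computation remains open. Among schemes of bounded volume, replication two is insufficient for large $R$, while $O(\log\log R)$ is sufficient. It is also open whether polylogarithmic replication can remove the factor $R$ when $P$ is only polynomial in $R$.
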